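# A Phase Transition for the Best Memory Lifetime Readable from a Synaptic Current at Fixed Coding Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long a neuron of the Amit–Fusi network keeps the trace of a learnt stimulus in its synaptic current. Helson bounded from below the time during which a threshold on this current recovers the initial response with error below $\delta$. We allow an arbitrary function of the current. For a fixed coding level, almost every choice of fixed plasticity probabilities and every $\delta<1/2$, we determine the best lifetime to first order.

The answer depends on the entropy $H$ of a neural response and on a Lyapunov exponent $\chi$. If $H<\chi$, the lifetime with $N$ synapses is $\log N/(2\chi)$. If $H>\chi$, it is the minimum of $\log N/(2H)$ and an explicit linear function of the number of presentations. In both phases the lifetime of threshold estimators is bounded. For almost all parameters we also prove a cutoff for the synaptic current. An example built on the golden ratio shows that exceptional parameters exist.

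## 1 Introduction

Amit and Fusi (1994) introduced a network whose binary synapses are modified at random by a stream of stimuli, so that new memories gradually erase old ones. They measured the trace of a stimulus by the signal-to-noise ratio of the current that it evokes.

Later studies went beyond the first two moments. Elliott (2014) used mean first passage times, and Dubreuil et al. (2014) computed retrieval probabilities for sparse coding. Amit and Huang (2010) took the synaptic correlations into account and identified the law of the current as a Binomial mixture. Helson (2019) extended this description to repeated presentations and defined the lifetime through the probability of error of a threshold test. He proved lower bounds on this lifetime for vanishing coding levels, and computed the spectrum of the Markov chain followed by the current. His bounds saturate in the number of presentations, and his simulations at a high coding level show fast forgetting.

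We ask how much can be gained by replacing the threshold with the best function of the same current, and we answer with matching upper and lower bounds at a fixed coding level. The starting point is that the fixed point equation of Amit, Huang and Helson defines a self-similar measure. Its fine structure can carry information that no threshold detects.

Much is known about such measures. They are typically absolutely continuous when the entropy exceeds the Lyapunov exponent (Solomyak, 1995; Saglietti et al., 2018). There are arithmetic exceptions (Erdős, 1939; Garsia, 1963), and the typical dimension was found by Hochman (2014). These results concern the limiting measure. We also need equidistribution after $t$ steps down to the scale $e^{-Ht}$, far below the contraction scale $e^{-\chi t}$. The closest results that we know at this scale, those of Benjamini and Solomyak (2009) and Baker (2019), use transversality and cover a restricted range of contraction ratios.

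We treat almost all ratios with $H>\chi$ by combining the finite order transversality used by Hochman with the decoupling method of Gan et al. (2022) for restricted projections. The resulting cutoff is analogous to the entropic cutoffs of Bordenave et al. (2019) and Eberhard and Varjú (2021).

Section 2 presents the model and the estimators. Section 3 studies the mixing distributions and proves the main results. Section 4 gives the arithmetic example and Section 5 discusses the results. The Fourier analysis is in Appendix A.

## 2 The model and the estimators

### 2.1 The network and the protocol

We follow Helson (2019). There are $N+1$ neurons. A stimulus $\xi\in\{0,1\}^{N+1}$ has independent Bernoulli coordinates with parameter $f$, the coding level. The synapse from $j$ to $i$ has weight $J^{ij}\in\{0,1\}$. Given the stimulus, the synapses move independently, and the only possible changes are:

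- $0\to1$ with probability $q^+$ when $(\xi^i,\xi^j)=(1,1)$;
- $1\to0$ with probability $q_{01}^-$ when $(\xi^i,\xi^j)=(0,1)$;
- $1\to0$ with probability $q_{10}^-$ when $(\xi^i,\xi^j)=(1,0)$.

The weights start from their invariant law. A stimulus $\xi_0$ is presented $r$ times, which gives the matrix $J_1$. Independent stimuli $\xi_1,\xi_2,\dots$ then give $J_2,J_3,\dots$

**Assumption.** Throughout, $f,q^+,q_{01}^-,q_{10}^-\in(0,1)$ do not depend on $N$ or $r$, and $\delta\in(0,1/2)$.

### 2.2 The estimators

The synaptic current onto neuron 1 and the number of its active inputs are
$$h_t=\sum_{j=2}^{N+1}J_t^{1j}\xi_0^j,\qquad K=\sum_{j=2}^{N+1}\xi_0^j .$$
Let $h_t^y$ have the law of $h_t$ given $\xi_0^1=y$. We estimate $\xi_0^1$ by $\mathbf 1_{h_t\in A}$ and define
$$T_*(\delta,r,N)=\max_{A\subset\{0,\dots,N\}}\ \inf\left\{t\ge1:\ \mathbb P(h_t^0\in A)\vee\mathbb P(h_t^1\notin A)\ge\delta\right\}.$$
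The set $A$ does not depend on $t$, so the estimator does not know the age of the memory. Helson's lifetime $t_*(\delta,r,N)$ is obtained by allowing only the sets $A=\{k:k>\theta\}$.

We put
$$\Lambda_0=1-fq_{01}^-,\qquad \Lambda_1=1-(1-f)q_{10}^--fq^+,\qquad \kappa=-\log\left(1-(q^+\vee q_{01}^-)\right),$$
$$H=-f\log f-(1-f)\log(1-f),\qquad \chi=-f\log\Lambda_1-(1-f)\log\Lambda_0 .$$
Finally, let
$$\tau(r,N)=\begin{cases}\dfrac{\log N}{2\chi}&\text{if }H<\chi,\\[2ex] \dfrac{\log N}{2H}\wedge\dfrac{\kappa r}{H-\chi}&\text{if }H>\chi.\end{cases}\tag{1}$$

#### Main results (informal)

*For every $f$ and almost every $(q^+,q_{01}^-,q_{10}^-)$, the ratio $T_*/\tau$ tends to one as $\tau\to\infty$, and $T_*$ stays bounded when $\tau$ does. For almost all parameters too, the current with $K$ active inputs reaches equilibrium abruptly at time $\log K/(2(H\vee\chi))$.*

The proofs use the maps $\phi_0(z)=\Lambda_0z$ and $\phi_1(z)=\Lambda_1z+1$. They preserve $[0,B]$, where $B=1/(fq^+)$. For a word $w\in\{0,1\}^t$, write
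$$\phi_w(z)=\phi_{w_1}\circ\dots\circ\phi_{w_t}(z)=x_w+\Lambda_wz,\qquad x_w=\sum_{i=1}^t w_i\Lambda_{w_1}\cdots\Lambda_{w_{i-1}}.$$
Let $W_1,W_2,\dots$ be independent Bernoulli variables with parameter $f$. Put $W^t=W_1\dots W_t$ and $p_w=\mathbb P(W^t=w)$.

Let $\mu$ be the law of $\lim_t x_{W^t}$, and let $Z$ have law $\mu$ and be independent of $W$. Then $\phi_{W^t}(Z)$ also has law $\mu$. The learning phase is described by
$$\psi_0(z)=(1-q_{01}^-)^rz,\qquad \psi_1(z)=B-(1-q^+)^r(B-z),$$
and we set $Z_t^y=\phi_{W^t}(\psi_y(Z))$. We write $\mathrm{BinMix}(K,Y)$ for the law of a variable which is $\mathrm{Bin}(K,Y)$ given $Y$.

**Proposition 2.1** (Amit and Huang, 2010; Helson, 2019). *Given $K$, the current $h_{t+1}^y$ has law $\mathrm{BinMix}(K,Z_t^y/B)$, and the invariant law of the current is $\pi_K=\mathrm{BinMix}(K,Z/B)$. Without conditioning on $K$, the law of $h_{t+1}^y$ is $\mathrm{BinMix}(N,fZ_t^y/B)$.*

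Indeed, given $\xi_0$ and the history of neuron 1, the $K$ synapses are independent. Their probability of being strong, multiplied by $B$, is transformed by $\psi_y$ during learning and by $\phi_{\xi_s^1}$ at any other time $s$.

The measure $\mu$ has no atom. Otherwise its heaviest atoms would form a finite set stable under the expanding maps $\phi_0^{-1}$ and $\phi_1^{-1}$, whose fixed points are different.

**Proposition 2.2.** *For all parameters, $\sup_{r,N}t_*(\delta,r,N)<\infty$.*

*Proof.* We have $|Z_t^y-\phi_{W^t}(Z)|\le B(\Lambda_0\vee\Lambda_1)^t$, and $\mu$ has a uniformly continuous distribution function. So the distribution functions of $Z_t^0$ and $Z_t^1$ differ by at most some $\epsilon_t\to0$ which does not depend on $r$. The function $z\mapsto\mathbb P(\mathrm{Bin}(N,fz/B)>\theta)$ is monotone with values in $[0,1]$. Hence the two errors at time $t+1$ sum to at least $1-\epsilon_t$. ∎

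#### A first illustration

Formula (1) has a simple heuristic reading. For the more contracting of the two learning maps, the law of $Z_t^y$ consists of about $e^{Ht}$ copies of $\mu$, each of width $e^{-\chi t-\kappa r}$. The Binomial noise blurs them at scale $N^{-1/2}$. If $H>\chi$, the trace is visible while the blurred copies have a small total length. If $H<\chi$, the measure $\mu$ is itself thin, and the trace is visible until $e^{-\chi t}$ reaches $N^{-1/2}$.

Both phases occur for every $f$. Helson's first two figures use $(q^+,q_{01}^-,q_{10}^-)=(0.8,0.8,0.2)$ and lie on opposite sides of the transition. For $f=0.8$ one has $(H,\chi)\approx(0.50,1.12)$, and for $f=0.1$ one has $(H,\chi)\approx(0.33,0.11)$.

## 3 Results

We fix $f$ and use $(\Lambda_0,\Lambda_1,q^+)$ as coordinates. This is an invertible affine change of the three plasticity probabilities. The maps $\phi_0,\phi_1,\psi_0$ and the measure $\mu$ depend only on the pair $(\Lambda_0,\Lambda_1)$ and on $r$. Given the pair, $q^+$ ranges over an open interval $Q$.

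### 3.1 The mixing distributions

#### Equidistribution

Let $S_t=W_1+\dots+W_t$. Note that $\Lambda_{W^t}$ is a function of $S_t$.

**Definition 3.1.** A pair $(\Lambda_0,\Lambda_1)$ with $H>\chi$ is *regular* if $\mu$ is absolutely continuous and the following holds along every sequence of times $t\to\infty$. Let $\eta>0$, and let $U$ be a bounded variable with a density, independent of $W$. Let $a_t,b_t$ be functions of $S_t$ such that
$$\mathbb P\left(|a_t|\le e^{-\eta t},\ \ e^{-(H-\eta)t}\le b_t\le e^{-\eta t}\right)\to1.\tag{2}$$
Then the law of $x_{W^t}+a_t+b_tU$ converges to $\mu$ in total variation.

**Proposition 3.2.** *Almost every pair with $H>\chi$ is regular. The same holds on the diagonal $\Lambda_0=\Lambda_1$, for the one-dimensional Lebesgue measure.*

The proof is in Appendix A. The absolute continuity is known. What we need in addition is the convergence under noise as small as $e^{-(H-\eta)t}$.

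**Proposition 3.3.** *Fix $\eta\in(0,1)$ and let $t\to\infty$. Let $K$, $r$ and a variable $X\in[0,B]$ independent of $W$ depend on $t$. Then*
$$\left\|\mathrm{BinMix}\left(K,\phi_{W^t}(X)/B\right)-\pi_K\right\|_{TV}\to0$$
*in each of the following cases:*

*(a) $\log K\le2(1-\eta)\chi t$;*

*(b) the pair is regular and $\log K\le2(1-\eta)Ht$;*

*(c) the pair is regular, $X=\psi_y(Z)$ and $\kappa r\le(1-\eta)(H-\chi)t$.*

*Proof.* Pinsker's inequality gives
$$\|\mathrm{Bin}(K,u)-\mathrm{Bin}(K,u')\|_{TV}^2\le \frac{K(u-u')^2}{2u(1-u)}.$$
Suppose that $Y$ converges in law to $Z/B$ and that $\sqrt K\,|Y-Y'|\to0$ in probability. Since $\mu$ has no atom, the distance between $\mathrm{BinMix}(K,Y)$ and $\mathrm{BinMix}(K,Y')$ then tends to zero. We use this with $Y'=\phi_{W^t}(X)/B$.

In case (a), take $Y=\phi_{W^t}(Z)/B$. Then $\sqrt K|Y-Y'|\le\sqrt K\Lambda_{W^t}\to0$ by the law of large numbers.

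In case (b), convexity allows us to assume that $X$ is deterministic. Take $U$ uniform on $[0,1]$, $a_t=\Lambda_{W^t}X$ and $b_t=e^{-(1-\eta/2)Ht}$. By regularity, $Y=1\wedge(Y'+b_tU/B)$ converges to $Z/B$ in total variation. Moreover $\sqrt Kb_t\to0$.

In case (c), take $U=Z$, $a_t=\Lambda_{W^t}\psi_y(0)$ and $b_t=\Lambda_{W^t}\psi_y'$. The slope $\psi_y'$ lies in $[e^{-\kappa r},1]$, so (2) holds with a smaller $\eta$. Thus $Y'$ itself converges to $Z/B$ in total variation. ∎

#### Concentration on small sets

Different words may give the same map. We therefore introduce
$$\bar H=\lim_{t\to\infty}\frac1t\,\mathrm{Ent}(\phi_{W^t})\le H,$$
where Ent is the Shannon entropy of the random map. By the Shannon theorem for random walks on countable groups (Kaimanovich and Vershik, 1983), the value taken by $\phi_{W^t}$ almost surely has probability $e^{-\bar Ht+o(t)}$. We use the following dimension condition:
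$$\lim_{\rho\to0}\frac{\log\mu([z-\rho,z+\rho])}{\log\rho}=\alpha:=1\wedge\frac{\bar H}{\chi}\quad\text{for $\mu$-almost every }z.\tag{D}$$

The limit always exists and is almost everywhere constant (Feng and Hu, 2009). Hochman (2014, Theorems 1.7 and 1.8) proved that it equals $1\wedge(H/\chi)$ outside a parameter set of dimension zero, in any analytic one-parameter family in which distinct infinite words $w$ give distinct functions $x_w$. This applies on every half-line from the origin in the $(\Lambda_0,\Lambda_1)$ plane. Distinct words of equal length also give distinct polynomials $x_w$. Hence **for almost every pair, $\bar H=H$ and (D) holds**.

In the next lemma, an event is called *likely* if its probability tends to one as $n\to\infty$, uniformly in the other indices.

**Lemma 3.4.** *Assume (D) and $\bar H\ne\chi$. Fix $\eta\in(0,1)$ and $B_0\ge B$, and put*
$$\zeta=\frac{\eta|\bar H-\chi|}{100},\qquad\varepsilon=e^{-(1+\eta)(\bar H\vee\chi)n},\qquad D=e^{(\chi-\bar H)_+n+3\zeta n}.$$
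*Call cells the intervals $[i\varepsilon,(i+1)\varepsilon)$, $i\in\mathbb Z$. For large $n$ and $0\le t\le n$, the following hold.*

*(i) There is a set $\mathcal G_t\subset\{0,1\}^t$ such that $W^t\in\mathcal G_t$ is likely and*
$$\sum_{w\in\mathcal G_t}\frac{p_w}{\Lambda_w}\mathbf 1_{\phi_w([0,B_0])}\le D.$$

*(ii) Let $\psi$ be affine, with slope between $0$ and $1\wedge e^{-(1+\eta)(\bar H-\chi)n}$. Then $\phi_{W^t}(\psi(Z))$ is likely to lie in a deterministic union of at most $e^{-90\zeta n}/(D\varepsilon)$ cells.*

*Proof.* For $t\le2n$, the Shannon theorem and the law of large numbers give a set $\mathcal M_t$ of at most $e^{\bar Ht+\zeta n}$ maps such that $\phi_{W^t}\in\mathcal M_t$ is likely. We can require all their slopes to lie between $e^{-\chi t-\zeta n}$ and $e^{-\chi t+\zeta n}$.

(i) Put $\ell=B_0e^{-\chi t+\zeta n}$ and
$$\mathcal G_t=\left\{w:\ \phi_w\in\mathcal M_t,\ \ \mu([x_w-2\ell,x_w+2\ell])\le e^{-\alpha\chi t+2\zeta n}\right\}.$$
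The point $X=\phi_{W^t}(Z)$ has law $\mu$ and is likely to be within $\ell$ of $x_{W^t}$. Since $\ell\ge e^{-\chi n}$, condition (D) makes the event $\mu([X-3\ell,X+3\ell])\le\ell^\alpha e^{\zeta n/2}$ likely. So $W^t\in\mathcal G_t$ is likely.

Let $z\in\phi_w([0,B_0])$ with $w\in\mathcal G_t$. Every interval $\phi_{w'}([0,B_0])$ with $w'\in\mathcal G_t$ which contains $z$ lies in $[x_w-2\ell,x_w+2\ell]$. By self-similarity, these words $w'$ have total probability at most $e^{-\alpha\chi t+2\zeta n}$. Multiplying by $e^{\chi t+\zeta n}$ gives (i), because $(1-\alpha)\chi=(\chi-\bar H)_+$.

(ii) Suppose first that $\bar H<\chi$, and put $t'=\lceil(1+\eta)n\rceil-t$. By self-similarity of $Z$, the variable is likely to lie in one of the intervals $\phi\circ\psi\circ\tilde\phi([0,B_0])$ with $\phi\in\mathcal M_t$ and $\tilde\phi\in\mathcal M_{t'}$. There are at most $Ce^{(1+\eta)\bar Hn+2\zeta n}$ of them, each of length at most $B_0e^{2\zeta n}\varepsilon$. They meet $\mathcal N$ cells, where
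$$\mathcal ND\varepsilon\le Ce^{-\eta(\chi-\bar H)n+7\zeta n}=Ce^{-93\zeta n}.$$

If $\bar H>\chi$, we use the intervals $\phi\circ\psi([0,B_0])$ with $\phi\in\mathcal M_t$. They meet $\mathcal N$ cells, where
$$\mathcal ND\varepsilon\le e^{\bar Ht+4\zeta n}\left(2\varepsilon+B_0e^{-\chi t+\zeta n-(1+\eta)(\bar H-\chi)n}\right)\le Ce^{-95\zeta n}.\qquad∎$$

### 3.2 Main results

#### Memory lifetime

Let $\bar\tau$ be defined by (1) with $\bar H$ in place of $H$.

**Theorem 3.5.** *Fix $f,\Lambda_0,\Lambda_1$. The inequalities below hold for all $\eta>0$, $\delta\in(0,1/2)$ and $r,N\ge1$, with $C$ independent of $r$ and $N$.*

*(a) For every $q^+\in Q$, we have $T_*\le(1+\eta)\frac{\log N}{2\chi}+C$. If the pair is regular, then also $T_*\le(1+\eta)\tau+C$.*

*(b) If (D) holds and $\bar H\ne\chi$, then for almost every $q^+\in Q$ we have $T_*\ge(1-\eta)\bar\tau-C$.*

*Proof of (a).* The law of $h_{t+1}^y$ is obtained from $\mathrm{BinMix}(N,Z_t^y/B)$ by keeping each success with probability $f$. Apply Proposition 3.3 with $K=N$. It gives a time $t_0$, independent of $r$ and $N$, such that the laws of $h_{t+1}^0$ and $h_{t+1}^1$ are at distance at most $1-2\delta$ whenever $t\ge t_0$ and $(1-\eta)t\ge\log N/(2\chi)$. For a regular pair, the last condition can be replaced by $(1-\eta)t\ge\tau$.

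At such a time, the two errors of any estimator sum to at least $2\delta$, so $T_*\le t+1$. Since $\eta$ is arbitrary, (a) follows.

*Proof of (b).* It is enough to treat a rational $\eta\in(0,1)$ and $q^+$ in a compact interval $Q_0\subset Q$. Let $B_0$ be the largest value of $B$ on $Q_0$, and use the notation of Lemma 3.4. We show that, for almost every $q^+$ and all large $n$,
$$\bar\tau(r,N)\ge(1+2\eta)n\quad\Longrightarrow\quad T_*>n.\tag{3}$$

*Step 1: the two hypotheses rarely give close values.* Define the finite measures
$$m_0=\sum_{t=0}^n\mathbb P(Z_t^0\in\cdot\,),\qquad m_1=\sum_{t=0}^n\mathbb P\left(Z_t^1\in\cdot\,,\ W^t\in\mathcal G_t,\ Z\ge1/n\right).$$
The restrictions in $m_1$ are likely. Neither these restrictions nor $m_0$ depend on $q^+$. Moreover,
$$\psi_1(z)=\frac1f\sum_{i=0}^{r-1}(1-q^+)^i+(1-q^+)^rz,\qquad\text{so}\qquad\frac{\partial\psi_1(z)}{\partial q^+}\le-(1\wedge z).$$
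For $z\ge1/n$, the image of Lebesgue measure on $Q_0$ by $q^+\mapsto\psi_1(z)$ is therefore carried by $[0,B_0]$ and has density at most $n$. By Lemma 3.4(i), the measure $\int_{Q_0}m_1\,dq^+$ has density at most $n(n+1)D$. Hence
$$\int_{Q_0}(m_0\otimes m_1)\{|z-z'|\le3\varepsilon\}\,dq^+\le6n(n+1)^2D\varepsilon.$$
By Markov's inequality and the Borel–Cantelli lemma, for almost every $q^+$, all large $n$ and all $r\le n^2$,
$$(m_0\otimes m_1)\{|z-z'|\le3\varepsilon\}\le e^{\zeta n}D\varepsilon.\tag{4}$$
We fix such a $q^+$.

*Step 2: one set separates the hypotheses at all ages.* Assume the left side of (3), and $r\le n^2$. Choose $y$ such that $\psi_y$ has slope $e^{-\kappa r}$. Lemma 3.4(ii) applies to $\psi_y$.

Let $\mathcal A$ be the union of the cells of $m_y$-mass at least $e^{2\zeta n}D\varepsilon$. Among the cells given by the lemma, those outside $\mathcal A$ have total $m_y$-mass at most $e^{-88\zeta n}$. So $Z_t^y\in\mathcal A$ is likely.

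If $z$ is within $2\varepsilon$ of $\mathcal A$, then $m_y([z-3\varepsilon,z+3\varepsilon])\ge e^{2\zeta n}D\varepsilon$. By (4), these points have $m_{1-y}$-mass at most $e^{-\zeta n}$. So $\mathrm{dist}(Z_t^{1-y},\mathcal A)>2\varepsilon$ is likely.

*Step 3: the estimator.* On observing a current $h$, we answer $y$ if
$$\mathrm{dist}\left(\frac{Bh}{fN},\ \mathcal A\right)\le\varepsilon,$$
and $1-y$ otherwise. By Proposition 2.1, the rescaled current has conditional mean $Z_t^0$ or $Z_t^1$ and conditional variance at most $B^2/(fN)$. This variance is $o(\varepsilon^2)$ by the left side of (3). Both errors therefore tend to zero, uniformly over the times $1,\dots,n+1$.

If $r>n^2$, we use the estimator built for $r=n^2$. This value still satisfies the left side of (3) for large $n$, and the replacement moves $Z_t^0$ and $Z_t^1$ by at most $Be^{-cn^2}=o(\varepsilon)$. This proves (3). ∎

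**Theorem 3.6.** *Fix $f\in(0,1)$. For almost every $(q^+,q_{01}^-,q_{10}^-)\in(0,1)^3$, every $\delta\in(0,1/2)$ and every $\eta>0$, there is a constant $C$ such that*
$$|T_*(\delta,r,N)-\tau(r,N)|\le\eta\,\tau(r,N)+C\qquad\text{for all }r,N\ge1.$$

*Proof.* Almost every pair satisfies (D) and $\bar H=H\ne\chi$. By Proposition 3.2, almost every pair with $H>\chi$ is regular. Since $T_*$ is a Borel function of the parameters, Theorem 3.5 and Fubini's theorem give the result. ∎

**Remark 3.7.** The upper bounds remain true for estimators which are also told $t$ and $K$, since Proposition 3.3 is uniform over $K\le N$.

A recent preprint (OpenAI, 2026) announces (D) for all self-similar measures on the line. This would extend Theorem 3.5(b) to every pair with $\bar H\neq\chi$. We do not use it.

#### Convergence to the invariant measure

Let $P_K$ be the transition matrix of the current with $K$ active inputs during forgetting, and put
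$$d_K(t)=\max_{0\le k\le K}\|P_K^t(k,\cdot)-\pi_K\|_{TV}.$$
Helson showed that its second eigenvalue is $\lambda_1=(1-f)\Lambda_0+f\Lambda_1$ for every $K\ge1$. This gives the rate of convergence for fixed $K$. The next theorem gives the time of convergence for large $K$.

**Theorem 3.8.** *Assume (D). Assume also either that $\bar H<\chi$, or that $\bar H=H$ and the pair is regular. These assumptions hold for almost every pair. Put $t_K=\log K/(2(\bar H\vee\chi))$. For every $q^+\in Q$ and $\eta\in(0,1)$, as $K\to\infty$,*
$$d_K(\lfloor(1-\eta)t_K\rfloor)\to1,\qquad d_K(\lceil(1+\eta)t_K\rceil)\to0.$$

*Proof.* Start from $k$ strong synapses. Given $W^t$, the current is a sum of $K$ independent Bernoulli variables. Their parameters $u_i$ differ by at most $\Lambda_{W^t}$ and have average $Y=\phi_{W^t}(Bk/K)/B$. By Ehm (1991), the distance from such a sum to $\mathrm{Bin}(K,Y)$ is at most
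$$\frac{\sum_i(u_i-Y)^2}{(K+1)Y(1-Y)}\le\frac{\Lambda_{W^t}^2}{Y(1-Y)}.$$
This tends to zero in probability, uniformly in $k$. Cases (a) and (b) of Proposition 3.3 now give the second limit.

For the first limit, $d_K$ is non-increasing and $\eta$ is arbitrary, so it suffices to consider the time $n=\lfloor t_K/(1+2\eta)\rfloor$. We use Lemma 3.4 with $B_0=B$. The current multiplied by $B/K$ has Binomial noise of order $K^{-1/2}=o(\varepsilon)$. It is therefore enough to separate the two mixing distributions by a distance $\varepsilon$.

If $\bar H>\chi$, start from $k=0$. By (ii) with $\psi=0$, the variable $\phi_{W^n}(0)$ is likely to lie in a set whose $\varepsilon$-neighbourhood has length $o(1)$. This neighbourhood has $\mu$-mass $o(1)$, because $\mu$ is absolutely continuous.

If $\bar H<\chi$, start from $\mathrm{BinMix}(K,U)$ with $U$ uniform on $[0,1]$. By (i), the law of $\phi_{W^n}(BU)$, restricted to a likely event, has density at most $D$. By (ii) with $\psi$ the identity, a set whose $\varepsilon$-neighbourhood has length $o(1/D)$ has $\mu$-mass $1-o(1)$. We conclude by convexity of the total variation distance. ∎

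## 4 An arithmetic example

Take $\lambda\in(1/2,1)$ and
$$f=\tfrac12,\qquad q_{01}^-=q^++q_{10}^-=2(1-\lambda).$$
Then $\Lambda_0=\Lambda_1=\lambda$, the measure $\mu$ is a Bernoulli convolution, and $H=\log2>\chi=\log(1/\lambda)$.

**Corollary 4.1.** *In this family, the following hold for every $\delta\in(0,1/2)$.*

*(a) For almost every $\lambda$, every $q^+\in(0,2-2\lambda)$ and every fixed $r$, the lifetime $T_*$ is bounded in $N$.*

*(b) For $\lambda=(\sqrt5-1)/2$ and almost every $q^+\in(0,3-\sqrt5)$, uniformly in $r\ge1$,*
$$T_*(\delta,r,N)\sim\frac{\log N}{2\log\frac{1+\sqrt5}{2}}\qquad\text{as }N\to\infty.$$

*Proof.* Part (a) follows from Proposition 3.2 and Theorem 3.5(a).

For (b), Garsia (1963) proved that $\bar H<\log(1/\lambda)$ when $1/\lambda\in(1,2)$ is a Pisot number, such as the golden ratio. Condition (D) holds for every algebraic $\lambda$ by Hochman (2014); see formula (1.5) of Breuillard and Varjú (2019). Both parts of Theorem 3.5 then apply. ∎

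Thus "almost every" cannot be replaced by "every" in Theorem 3.6, even away from $H=\chi$. At the golden ratio, a single presentation gives a longer lifetime, for large $N$, than any number of presentations at a typical neighbouring value of $\lambda$.

## 5 Discussion

At a fixed coding level, the threshold estimator has a bounded lifetime whatever $r$ and $N$. Theorem 3.6 shows, for almost all parameters, how much of this limitation is due to the threshold. If $H<\chi$, one presentation already gives a logarithmic lifetime, and repetitions do not change it to first order. If $H>\chi$, more synapses alone bring only a bounded gain, whatever the estimator. The lifetime then grows linearly in $r$, with slope $\kappa/(H-\chi)$, until it reaches $\log N/(2H)$.

The rates that govern these results are $\chi$ and $H$. By Jensen's inequality, $\chi\ge-\log\lambda_1$, with equality only when $\Lambda_0=\Lambda_1$. For almost all parameters, the current therefore reaches equilibrium strictly before the time $\log K/(2|\log\lambda_1|)$ suggested by the decay of its mean.

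Our results are asymptotic and have no explicit constants. They are not uniform as $f\to0$, so they complement Helson's sparse coding bounds without containing them. The estimator of Theorem 3.5 requires precise knowledge of the parameters, and we do not propose it as a biological mechanism. We leave open the critical surface $H=\chi$.

## Appendix A. Proofs

Let $V$ be a Schwartz function whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $V_j(x)=2^jV(2^jx)$ and $\Delta_j=V_j-V_{j-1}$. These functions are bounded in $L^1$, and a translation by $x$ changes them by at most $C2^j|x|$ in $L^1$.

### A.1 A projection estimate

We use the decoupling theorem of Bourgain et al. (2016), in the form given by Guo et al. (2021, Theorem 1.2 and Lemma 3.6).

**Theorem A.1.** *Let $d\ge1$, $p=d(d+1)$, and let $M$ be a power of two. Let $F_1,\dots,F_M$ be Schwartz functions on $\mathbb R^d$. Assume that $\widehat F_i$ is supported within distance $C_1M^{-d}$ of the arc $\{(u,\dots,u^d):(i-1)/M\le u\le i/M\}$. Then, for every $\epsilon>0$,*
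$$\Big\|\sum_iF_i\Big\|_p\le C(d,C_1,\epsilon)M^\epsilon\Big(\sum_i\|F_i\|_p^2\Big)^{1/2}.$$

By Fubini's theorem and Minkowski's inequality, the same bound holds in a higher dimension when only $d$ frequency coordinates are constrained. It is invariant under invertible linear changes of variables.

The next lemma is a single-scale variant of the high frequency estimate of Gan et al. (2022). Its proof follows their method, including an iteration due to Pramanik and Seeger (2007). Put $\gamma(s)=(1,s,\dots,s^k)$, and let $\Pi_s\sigma$ be the image of a measure $\sigma$ by $a\mapsto a\cdot\gamma(s)$.

**Lemma A.2.** *Fix $k\ge1$ and $\beta,C_0>0$. There are $c,C>0$ such that the following holds for all $j\ge1$, with $R=2^j$. Let $\sigma$ be a measure of mass at most one on $\{a\in\mathbb R^{k+1}:|a|\le C_0\}$, which gives mass at most $R^{-1-\beta}$ to every ball of radius $1/R$. Then*
$$\int_0^1\|(\Pi_s\sigma)*\Delta_j\|_1\,ds\le CR^{-c}.$$

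*Proof.* Put $p=k(k+1)$. Fix a multiple $L$ of $k!$ with $L>2kp/\beta$, and put $M=2^{\lfloor j/L\rfloor}$. Then $M^L\le R\le CM^L$.

A smooth partition of unity in frequency splits $\Delta_j$ into $O(M^k)$ functions, bounded in $L^1$, each with spectrum in an interval of length $2RM^{-k}$. Let $\Delta$ be one of them. By duality,
$$\|(\Pi_s\sigma)*\Delta\|_1=\int g_s(a\cdot\gamma(s))\,\sigma(da),$$
where $g_s$ is the convolution of $\Delta(-\,\cdot)$ with the conjugate phase of $(\Pi_s\sigma)*\Delta$. Thus $|g_s|\le C$. The spectrum of $g_s$ lies within $2RM^{-k}$ of a point $\omega_0$ which does not depend on $s$, and $R/2\le|\omega_0|\le2R$.

Choose a Schwartz function $\vartheta$ on $\mathbb R^{k+1}$ with spectrum in the unit ball and with $|\vartheta(a)|\ge1$ for $|a|\le C_0$. For an interval $I\subset[0,1]$, define
$$F_I(a)=\frac{\vartheta(a)}{|I|}\int_Ig_s(a\cdot\gamma(s))\,ds.$$
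These are Schwartz functions, and $|F_I|\le C|\vartheta|$.

For $1\le l\le L$, put $d_l=k\wedge\lfloor L/l\rfloor$ and $p_l=d_l(d_l+1)$. Let $I=[s_0,s_0+\ell]$ with $\ell=M^{1-l}$, and cut it into $M$ equal intervals $I'$. The spectrum of $F_{I'}$ consists of points $\omega\gamma(s)+O(1)$, with $s\in I'$ and $\omega/\omega_0=1+O(M^{-k})$.

A triangular linear map sends $\omega_0\gamma(s)$ to $\gamma(u)$, where $u=(s-s_0)/\ell$. After this map, the coordinate of index $i\in\{1,\dots,d_l\}$ of a point of the spectrum is
$$u^i+O(M^{-k})+O(R^{-1}\ell^{-i})=u^i+O(M^{-d_l}),$$
because $M^{ld_l}\le R$. Since $F_I$ is the average of the $F_{I'}$, Theorem A.1 gives
$$\int|F_I|^{p_l}\le CM^{\beta/2-p_l/2}\max_{I'}\int|F_{I'}|^{p_l}.$$

The exponents $p_l$ are non-increasing, with $p_1=p$, and the functions are uniformly bounded. So we can replace $p_l$ by $p_{l+1}$ on the right at the cost of a constant, and iterate. We have
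$$\sum_{l=1}^L\frac{p_l}2=\sum_{i=1}^ki\,\#\{l:l\le L/i\}=kL.$$
The function $F=F_{[0,1]}$ therefore satisfies $\int|F|^p\le CR^{\beta/2-k}$.

Its spectrum lies in a ball of radius $CR$ centred at the origin. Hence $|F|^p\le C|F|^p*|\Psi_R|$, where $\Psi_R(a)=R^{k+1}\Psi(Ra)$ for a fixed even Schwartz function $\Psi$. The assumption on $\sigma$ gives $\sigma*|\Psi_R|\le CR^{k-\beta}$. It follows that $\int|F|^pd\sigma\le CR^{-\beta/2}$.

By Hölder's inequality and summation over the $O(M^k)$ functions $\Delta$, the integral in the lemma is at most $CR^{k/L-\beta/(2p)}$. The exponent is negative. ∎

### A.2 Proof of Proposition 3.2

Put $\nu_{t,i}=\mathbb P(x_{W^t}\in\cdot\,,\ S_t=i)$ and
$$E(t,j)=\sum_{i=0}^t\|\nu_{t,i}*\Delta_j\|_1.$$
The measure $\nu_{t+1,i}$ is the sum of $(1-f)\nu_{t,i}$ and a translate of $f\nu_{t,i-1}$. So $E(t,j)$ is non-increasing in $t$.

**Lemma A.3.** *On every half-line from the origin, almost every pair in $(0,1)^2$ with $H>\chi$ has the following property. For each $\beta>0$ there is $c>0$ such that, for all large $j$,*
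$$E(t,j)\le2^{-cj}\qquad\text{whenever }Ht\ge(1+\beta)j\log2.$$

*Proof.* Fix a pair $(\rho_0,\rho_1)$ on the half-line with Lyapunov exponent $\chi_\rho<H$, and put $\bar\rho=\rho_0\vee\rho_1$. Consider the pairs $(v\rho_0,v\rho_1)$ with $v\in[1,v_1]$, where $1<v_1<1/\bar\rho$. Countably many such segments cover the pairs of interest. It suffices to treat a rational $\beta$ with $(1+\beta)\chi_\rho<H$.

*Separation of words.* Write $\rho_w=\prod_i\rho_{w_i}$. The polynomials $x_w(v)$ have derivatives of each order bounded on $[1,v_1]$, uniformly in $w$. If $w\ne w'$ have the same length and longest common prefix $u$, then
$$x_w(v)-x_{w'}(v)=\pm\rho_uv^{|u|}G(v),\qquad G(v)=1+\sum_{i\ge1}e_iv^i,\qquad|e_i|\le\bar\rho^{\,i}.$$
Such series $G$ form a compact family of non-zero holomorphic functions on $|v|<1/\bar\rho$. There are therefore $k_0$ and $c_0>0$ such that $\max_{l\le k_0}|G^{(l)}(v)|\ge c_0$ for all $G$ and all $v\in[1,v_1]$. Otherwise a limit function would have a zero of infinite order. By Taylor's formula, for every sufficiently short interval $I\subset[1,v_1]$,
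$$\sup_I|x_w-x_{w'}|\ge c_1\rho_w|I|^{k_0}.\tag{5}$$

*Typical words.* Put $R=2^j$ and $m=\lceil(1+\beta)\log R/H\rceil$. Choose $\zeta>0$ small, and then $k$ large, so that
$$\frac{(1+\beta)(H-\zeta)}H\ge1+\frac\beta2,\qquad\frac{(1+\beta)(\chi_\rho+\zeta)}H+\frac{k_0}k<1.\tag{6}$$
Call $w\in\{0,1\}^m$ typical if $p_w\le e^{-(H-\zeta)m}$ and $\rho_w\ge e^{-(\chi_\rho+\zeta)m}$. By Hoeffding's inequality, the other words have total probability at most $2e^{-cm}$.

*Averaging over the parameter.* Cut $[1,v_1]$ into intervals $I=[v_I,v_I+\ell]$ with $\ell$ of order $R^{-1/k}$. On each of them, Taylor's formula gives uniformly bounded vectors $a_w\in\mathbb R^{k+1}$ such that
$$x_w(v_I+\ell s)=a_w\cdot\gamma(s)+O(R^{-1-1/k}),\qquad0\le s\le1.$$
By (5) and (6), distinct typical words satisfy $|a_w-a_{w'}|>2/R$ when $j$ is large.

Let $\sigma_i$ put mass $p_w$ at $a_w$ for each typical word $w$ with $i$ ones. It gives mass at most $R^{-1-\beta/2}$ to any ball of radius $1/R$. We apply Lemma A.2 to each $\sigma_i$, and add the contributions of the Taylor remainder and of the other words:
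$$\frac1{|I|}\int_IE(m,j)\,dv\le C(m+1)R^{-c}+CR^{-1/k}+Ce^{-cm}.$$
Thus $\int_1^{v_1}E(m,j)\,dv\le C2^{-c'j}$ for some $c'>0$. Markov's inequality, the Borel–Cantelli lemma and the monotonicity in $t$ finish the proof. ∎

By Fubini's theorem, it remains to show that a pair with the property of Lemma A.3 is regular.

For every $t$, the measure $\mu$ is the sum over $i$ of the convolutions of $\nu_{t,i}$ with the law of $\Lambda_1^i\Lambda_0^{t-i}Z$. So $\|\mu*\Delta_j\|_1\le\inf_tE(t,j)$, which is summable in $j$. Hence $\mu*V_j$ converges in $L^1$, and $\mu$ is absolutely continuous.

Now take $\eta,U,a_t,b_t$ as in Definition 3.1. Decreasing $\eta$, we may assume $\eta<\chi\wedge(H-\chi)$. Put
$$j_0=\left\lfloor\frac{\eta t}{2\log2}\right\rfloor,\qquad j_1=\left\lfloor\frac{(H-\eta/2)t}{\log2}\right\rfloor.$$
Let $i$ be a value of $S_t$ for which the inequalities in (2) hold. The other values have total probability $o(1)$. Let $u_i$ be the density of $a_t+b_tU$ given $S_t=i$. Then
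$$u_i-V_{j_0}=(u_i-u_i*V_{j_1})+\sum_{j_0<j\le j_1}u_i*\Delta_j+(u_i*V_{j_0}-V_{j_0}).$$

The first term tends to zero in $L^1$, uniformly in $i$, because $U$ has a fixed density and $2^{j_1}b_t\ge e^{\eta t/2}/2$. The last term has norm at most $C2^{j_0}e^{-\eta t}\to0$. After convolution with $\nu_{t,i}$ and summation over $i$, the middle term has norm at most $\sum_{j_0<j\le j_1}E(t,j)$. This tends to zero by Lemma A.3, applied with $(1+\beta)(H-\eta/2)=H$.

The law of $x_{W^t}+a_t+b_tU$ is therefore within $o(1)$ of $\sum_i\nu_{t,i}*V_{j_0}$ in total variation. This last measure does not depend on $(a_t,b_t,U)$. The choice $(0,\Lambda_{W^t},Z)$ satisfies (2) and gives exactly the law $\mu$. Hence every admissible choice gives a law which converges to $\mu$. ∎

## References

Amit, D. J. and Fusi, S. (1994). Learning in neural networks with material synapses. *Neural Computation*, 6.

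Amit, Y. and Huang, Y. (2010). Precise capacity analysis in binary networks with multiple coding level inputs. *Neural Computation*, 22.

Baker, S. (2019). Overlapping iterated function systems from the perspective of metric number theory. arXiv:1901.07875.

Benjamini, I. and Solomyak, B. (2009). Spacings and pair correlations for finite Bernoulli convolutions. *Nonlinearity*, 22.

Bordenave, C., Caputo, P. and Salez, J. (2019). Cutoff at the "entropic time" for sparse Markov chains. *Probability Theory and Related Fields*, 173.

Bourgain, J., Demeter, C. and Guth, L. (2016). Proof of the main conjecture in Vinogradov's mean value theorem for degrees higher than three. *Annals of Mathematics*, 184.

Breuillard, E. and Varjú, P. P. (2019). On the dimension of Bernoulli convolutions. *Annals of Probability*, 47. arXiv:1610.09154.

Dubreuil, A. M., Amit, Y. and Brunel, N. (2014). Memory capacity of networks with stochastic binary synapses. *PLoS Computational Biology*, 10.

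Eberhard, S. and Varjú, P. P. (2021). Mixing time of the Chung–Diaconis–Graham random process. *Probability Theory and Related Fields*, 179.

Ehm, W. (1991). Binomial approximation to the Poisson binomial distribution. *Statistics & Probability Letters*, 11.

Elliott, T. (2014). Memory nearly on a spring: a mean first passage time approach to memory lifetimes. *Neural Computation*, 26.

Erdős, P. (1939). On a family of symmetric Bernoulli convolutions. *American Journal of Mathematics*, 61.

Feng, D.-J. and Hu, H. (2009). Dimension theory of iterated function systems. *Communications on Pure and Applied Mathematics*, 62.

Gan, S., Guo, S. and Wang, H. (2022). A restricted projection problem for fractal sets in $\mathbb R^n$. arXiv:2211.09508.

Garsia, A. M. (1963). Entropy and singularity of infinite convolutions. *Pacific Journal of Mathematics*, 13.

Guo, S., Li, Z. K., Yung, P.-L. and Zorin-Kranich, P. (2021). A short proof of $\ell^2$ decoupling for the moment curve. *American Journal of Mathematics*, 143. arXiv:1912.09798.

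Helson, P. (2019). A mathematical analysis of memory lifetime in a simple network model of memory. arXiv:1910.04993.

Hochman, M. (2014). On self-similar sets with overlaps and inverse theorems for entropy. *Annals of Mathematics*, 180.

Kaimanovich, V. A. and Vershik, A. M. (1983). Random walks on discrete groups: boundary and entropy. *Annals of Probability*, 11.

OpenAI (2026). The entropy-rate dimension formula for self-similar measures on the line. Preprint, github.com/openai/math.

Pramanik, M. and Seeger, A. (2007). $L^p$ regularity of averages over curves and bounds for associated maximal operators. *American Journal of Mathematics*, 129.

Saglietti, S., Shmerkin, P. and Solomyak, B. (2018). Absolute continuity of non-homogeneous self-similar measures. *Advances in Mathematics*, 335.

Solomyak, B. (1995). On the random series $\sum\pm\lambda^n$ (an Erdős problem). *Annals of Mathematics*, 142.
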